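# FEJÉR MONOTONE SELF-ADAPTIVE ALGORITHMS THAT CONVERGE STRONGLY WITH HIGH PROBABILITY FOR THE SPLIT EQUALITY COMMON FIXED-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence of fixed-point algorithms in Hilbert spaces is usually obtained by giving up Fejér monotonicity. We show that monotonicity can be kept exactly if an arbitrarily small probability of failure is accepted. Let $\delta\in(0,\frac12)$ and $r>0$. For a consistent split equality common fixed-point problem of firmly quasi-nonexpansive, fixed-point closed operators, we give a randomized algorithm that needs no operator norms, is Fejér monotone for every outcome, and converges in norm almost surely. Its limit lies within distance $r$ of the solution set, and is a solution with probability at least $1-\delta$. The construction applies to every quasi-nonexpansive iteration satisfying a closedness condition. We also determine the price of reliability for Fejér monotone methods that access convex sets through projections in infinite dimensions. For small $\delta$ and $\varepsilon$ and initial distance at most one, the optimal worst-case expected number of $\varepsilon$-fluctuations has order $1/(\delta\varepsilon^2)$. The value $\delta=0$ cannot be attained with strong convergence.

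**Keywords.** Split equality common fixed-point problem; Fejér monotonicity; Randomized algorithm; Strong convergence; Lower bound.

## 1. INTRODUCTION

Let $H_1,H_2,H_3$ be real Hilbert spaces. Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and operators $U:H_1\to H_1$, $T:H_2\to H_2$, the split equality common fixed-point problem (SECFP) of Moudafi [1] asks for

$$x\in F(U),\ y\in F(T)\quad\text{such that}\quad Ax=By. \tag{1.1}$$

When $U=P_C$ and $T=P_Q$ are projections onto closed convex sets, it becomes the split equality problem (SEP) of finding

$$x\in C,\ y\in Q\quad\text{such that}\quad Ax=By. \tag{1.2}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2].

Extending a method of Wang [3], Zhao, Li and Zong [4] proposed an algorithm for (1.1) that does not use $\|A\|$ or $\|B\|$. For $z=(x,y)$, put

$$\begin{aligned}G(z)&=\big(x-Ux+A^*(Ax-By),\ y-Ty-B^*(Ax-By)\big),\\ \rho(z)&=\|x-Ux\|^2+\|y-Ty\|^2+\|Ax-By\|^2.\end{aligned}$$

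Their iteration is $z_{n+1}=S_nz_n$, where

$$S_nz=z-\gamma_n\frac{\rho(z)}{\|G(z)\|^2}G(z), \tag{1.3}$$

and $S_nz=z$ if $G(z)=0$. Suppose that (1.1) is consistent, $U$ and $T$ are firmly quasi-nonexpansive, $I-U$ and $I-T$ are demiclosed at the origin, and $\{\gamma_n\}$ stays in a compact subset of $(0,2)$. They showed that $\{z_n\}$ converges weakly to a solution and is Fejér monotone: no step increases the distance to any solution. For strong convergence they passed to the viscosity iteration

$$z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)S_nz_n, \tag{1.4}$$

where $f$ is a suitable contraction. This iteration is in general not Fejér monotone.

The same alternative appears throughout the subject. Classical Fejér monotone methods can fail to converge in norm. This was shown for averaged iterations by Genel and Lindenstrauss [5], for the proximal point algorithm by Güler [6], for alternating projections by Hundal [7], and for the Douglas–Rachford algorithm by Bùi and Combettes [8]. Cesàro means do not repair the defect, even for firmly nonexpansive operators [9].

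The standard remedies are anchoring [10, 11], the Haugazeau-type weak-to-strong principle of Bauschke and Combettes [12], and shrinking projections, which also dispense with demiclosedness [13]. They select a particular solution and do not preserve Fejér monotonicity. Among randomized methods, stochastic quasi-Fejér iterations [14] need additional assumptions for strong convergence, and the strongly convergent method of [15] is again of Haugazeau type.

It is therefore natural to ask whether one algorithm can have both the monotonicity of (1.3) and the strong convergence of (1.4), without compactness or regularity assumptions. We answer this question in two parts.

First, we prove a weak-to-strong principle that preserves Fejér monotonicity, and indeed every convex Lyapunov function of the underlying iteration. It uses one evaluation of $S_n$ per iteration, stored iterates, midpoints and coin tosses. The resulting sequence converges strongly to a solution with probability at least $1-\delta$. Almost every remaining outcome ends at a point within a prescribed distance $r$ of the solution set. Demiclosedness is not needed. For each fixed number of iterations, the usual rate estimates survive with probability at least $1-2\delta$, with that number halved. Unlike (1.4), the method does not select a prescribed solution.

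Second, we show that the failure probability is necessary, and we find its exact price up to constants. Consider Fejér monotone methods for the SEP in infinite dimensions that access $C$ through $P_C$. If such a method converges weakly to a solution with probability at least $1-\delta$ on every consistent problem, then, for small $\delta$ and $\varepsilon$, it makes on average at least $2^{-12}/(\delta\varepsilon^2)$ fluctuations of size $\varepsilon$ on some problem with initial distance at most one. Our algorithm with $r=\varepsilon/2$ makes at most $64/(\delta\varepsilon^2)$. If $\delta=0$, strong convergence fails almost surely on some problem.

Two ideas come from elsewhere. Placing rare random bets, of which only the last can be lost forever, is the "fireworks" argument of computability theory; see Kautz [16] and Rumyantsev and Shen [17]. The lower bound combines the resisting oracle technique [18] with the slow rotation through coordinate planes used by Hundal [7].

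Section 2 collects definitions and two lemmas. Section 3 contains the algorithm and its strong convergence theorem. The lower bound is proved in Section 4, and Section 5 gives further examples.

## 2. PRELIMINARIES

Below, $H$ is a real Hilbert space and $F(T)$ is the fixed-point set of $T$. We write $d_K$ for the distance to a set $K$, and $\to$ and $\rightharpoonup$ for strong and weak convergence. Products carry the Hilbert norm. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$, and $\min\emptyset=\infty$.

**Definition 2.1.** An operator $T:H\to H$ with $F(T)\ne\emptyset$ is called

(i) *firmly quasi-nonexpansive* if $\langle x-q,x-Tx\rangle\ge\|x-Tx\|^2$ for all $x\in H$ and $q\in F(T)$;

(ii) *fixed-point closed* [13] if $x_n\to x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

In case (i), $F(T)$ is closed and convex. Property (ii) holds if $T$ is continuous or if $I-T$ is demiclosed at the origin.

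**Definition 2.2.** A sequence $\{z_n\}$ is *Fejér monotone* with respect to $\Gamma$ if $\|z_{n+1}-p\|\le\|z_n-p\|$ for all $n\ge0$ and $p\in\Gamma$.

**Definition 2.3.** The number $N_\varepsilon$ of *$\varepsilon$-fluctuations* of $\{z_n\}$ is the supremum of the integers $k$ for which there are indices $n_1<n_1'\le n_2<n_2'\le\dots\le n_k<n_k'$ with $\|z_{n_i'}-z_{n_i}\|>\varepsilon$ for every $i$.

A sequence converges strongly if and only if $N_\varepsilon<\infty$ for all $\varepsilon>0$. Bounds on $N_\varepsilon$ are a standard way to quantify convergence when no uniform rate exists; see [19].

The next lemma is essentially contained in [4].

**Lemma 2.4.** *Let $U,T$ be firmly quasi-nonexpansive, let $p$ solve (1.1), and let $\gamma_n\in(0,2]$. Put $\kappa=1+\|A\|^2+\|B\|^2$. Then the operator (1.3) satisfies, for all $z$,*

$$\|S_nz-p\|^2\le\|z-p\|^2-\frac{\gamma_n(2-\gamma_n)}{\kappa}\rho(z),\qquad \|S_nz-z\|^2\ge\frac{\gamma_n^2}{\kappa}\rho(z). \tag{2.1}$$

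*Proof.* Write $p=(x^*,y^*)$. Definition 2.1(i) and $Ax^*=By^*$ give $\langle G(z),z-p\rangle\ge\rho(z)$. In particular, $G(z)=0$ implies $\rho(z)=0$, and then (2.1) is trivial. Otherwise, expanding the square gives

$$\|S_nz-p\|^2\le\|z-p\|^2-\gamma_n(2-\gamma_n)\frac{\rho(z)^2}{\|G(z)\|^2}.$$

Both claims follow, since $\|G(z)\|^2\le\kappa\rho(z)$ by the Cauchy–Schwarz inequality. □

**Lemma 2.5.** *Let $h:H\to[0,\infty)$ be continuous and convex, with nonempty zero set $Z$ and $h\le d_Z^2$. If $v\notin Z$, $t\in\mathbb R$ and $(\bar v,\bar t)=P_{\operatorname{epi}h}(v,t)$, then $h(\bar v)>0$.*

*Proof.* Suppose that $\bar v\in Z$. Since $\bar t\ge0$ and $h\le d_Z^2$, the point $(\bar v+\alpha(v-\bar v),\ \bar t+\alpha^2\|v-\bar v\|^2)$ lies in $\operatorname{epi}h$ for every $\alpha>0$. The variational inequality for the projection yields

$$\alpha\|v-\bar v\|^2\big(1+\alpha(t-\bar t)\big)\le0.$$

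For small $\alpha$ this forces $v=\bar v\in Z$, a contradiction. □

## 3. THE STRONG CONVERGENCE THEOREM

Let $\Gamma\subseteq H$ be nonempty, closed and convex. We work with any fixed sequence of operators $S_n:H\to H$ satisfying the following assumptions:

(A1) $\|S_nw-p\|\le\|w-p\|$ for all $n\ge0$, $w\in H$ and $p\in\Gamma$;

(A2) if $w_n\to w$ and $S_nw_n\to w$, then $w\in\Gamma$.

A *Lyapunov function* is a convex function $\Psi:H\to\mathbb R\cup\{+\infty\}$ such that $\Psi\circ S_n\le\Psi$ for all $n$. By (A1), $\|\cdot-p\|$ is a Lyapunov function for each $p\in\Gamma$.

The algorithm maintains a working point $w_n$. For each level $j\ge1$, it also keeps a checkpoint $a_n^j\in H$ and a mark $\beta_n^j\in\{0,1\}$. We use the conventions $a_n^\infty=w_n$ and $r_\infty=0$.

**Algorithm 3.1.** Choose $\delta\in(0,\frac12)$, $r>0$ and $z_0\in H$, and put

$$r_j=2^{1-j}r,\qquad \pi_j=\frac{\delta}{j(j+1)},\qquad j\ge1.$$

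To *draw* a mark at level $j$ means to set it equal to $1$ with probability $\pi_j$ and to $0$ otherwise, independently of all other draws. Set $w_0=a_0^j=z_0$ and draw $\beta_0^j$ for all $j$. For $n\ge0$, proceed as follows.

*Step 1.* Compute

$$t_n=S_nw_n,\qquad j_n=\min\{j\ge1:\|t_n-a_n^j\|>r_j\}.$$

*Step 2.* If $j_n=\infty$, keep the working point, the checkpoints and the marks unchanged. Otherwise set

$$w_{n+1}=\begin{cases}t_n,&\beta_n^{j_n}=0,\\ \frac12\big(t_n+a_n^{j_n}\big),&\beta_n^{j_n}=1.\end{cases} \tag{3.1}$$

For $j<j_n$, keep the checkpoint and the mark. For $j\ge j_n$, set $a_{n+1}^j=w_{n+1}$ and draw a new mark $\beta_{n+1}^j$.

*Step 3.* Output $z_{n+1}$, where for every $k\geq 0$

$$m_k=\min\{j\ge1:\beta_k^j=1\},\qquad z_k=a_k^{m_k}. \tag{3.2}$$

**Remark 3.2.** A mark equal to $1$ announces that the working point may later be averaged with the corresponding checkpoint. The output waits at the oldest such checkpoint, so that averaging never undoes progress that has already been reported.

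Only finitely many levels have to be stored. If $j_n<\infty$, all new checkpoints of level at least $j_n$ equal $w_{n+1}$. Their marks do not affect $z_{n+1}$ and can be drawn when first needed. If $2\le j_n<\infty$, Lemma 3.3(i) below gives $\|t_n-w_n\|\le2r_{j_n-1}$. Hence at most $2+\log_2(r/\|t_n-w_n\|)$ checkpoints are stored after that step.

**Lemma 3.3.** *Let $\Psi$ be a Lyapunov function. For every outcome and every $n$, the following hold.*

*(i) If $1\le j\le i\le\infty$, then $\|a_n^i-a_n^j\|\le r_j$ and $\Psi(a_n^i)\le\Psi(a_n^j)$.*

*(ii) We have $\Psi(t_n)\le\Psi(z_n)$ and*

$$z_{n+1}=\begin{cases}z_n,&m_n<j_n,\\ \frac12(z_n+t_n),&m_n=j_n,\\ t_n,&m_n>j_n.\end{cases} \tag{3.3}$$

*(iii) If $m_n=\infty$, then $z_{n+1}=S_nz_n$.*

*Proof.* (i) The claim is clear for $n=0$. Assume it for $n$; only the case $j_n<\infty$ needs attention. Fix $j<j_n$ and consider the convex set

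$$K=\{w:\|w-a_n^j\|\le r_j,\ \Psi(w)\le\Psi(a_n^j)\}.$$

By induction, $K$ contains $a_n^i$ for all $i\ge j$. It also contains $t_n$, because $j<j_n$ and $\Psi(t_n)\le\Psi(w_n)$. Thus $w_{n+1}\in K$ by (3.1), and so $a_{n+1}^i\in K$ for all $i\ge j$. Since $a_{n+1}^j=a_n^j$, this proves the claim for $j<j_n$. For $j\ge j_n$, all the points concerned equal $w_{n+1}$.

(ii) By (i), $\Psi(t_n)\le\Psi(w_n)\le\Psi(z_n)$. If $m_n<j_n$, the levels up to $m_n$ do not change, so $z_{n+1}=z_n$.

Suppose that $j_n<\infty$ and $m_n\ge j_n$. The levels below $j_n$ keep the mark $0$, so $m_{n+1}\ge j_n$ and $z_{n+1}=w_{n+1}$. Now (3.3) follows from (3.1).

Finally, let $m_n=j_n=\infty$. Then $\|t_n-w_n\|\le2r_j$ for all $j$, and hence $z_{n+1}=z_n=w_n=t_n$.

(iii) Here $z_n=w_n$, and we have just seen that $z_{n+1}=t_n$ whether or not $j_n$ is finite. □

The next lemma is the key to the analysis. It says that the path followed by the working point carries no information about the current marks. Let $\mathcal F_n$ be the finite $\sigma$-algebra generated by the marks already used in (3.1), that is, by $\beta_i^{j_i}$ for $i<n$, where $\beta_i^\infty:=0$.

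**Lemma 3.4.** *The variables $w_n$, $a_n^j$, $t_n$ and $j_n$ are $\mathcal F_n$-measurable. Conditionally on $\mathcal F_n$, the marks $\beta_n^1,\beta_n^2,\dots$ are independent, and $\mathbb P(\beta_n^j=1\mid\mathcal F_n)=\pi_j$. Consequently, for finite $j$,*

$$\mathbb P(m_n=j\mid\mathcal F_n)\ge\frac{\pi_j}{2},\qquad \mathbb P(m_n=\infty\mid\mathcal F_n)\ge1-\delta. \tag{3.4}$$

*Proof.* We use induction, the case $n=0$ being clear. The new working point and checkpoints are determined by the old ones and by $\beta_n^{j_n}$. This gives measurability.

On an atom of $\mathcal F_n$, the index $j_n$ is constant. If it is infinite, nothing is revealed or changed. Otherwise $\mathcal F_{n+1}$ reveals only $\beta_n^{j_n}$. The marks at time $n+1$ consist of the old marks below $j_n$ and of new draws. Conditionally on the atom, they have the asserted product law and are independent of $\beta_n^{j_n}$. This completes the induction.

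Since $\sum_j\pi_j=\delta$, we have $\prod_j(1-\pi_j)\ge1-\delta\ge\frac12$, and (3.4) follows. □

**Theorem 3.5.** *Assume (A1) and (A2). Let $\{z_n\}$ be generated by Algorithm 3.1, and put $R=d_\Gamma(z_0)$.*

*(i) For every outcome, every Lyapunov function is nonincreasing along $\{z_n\}$. In particular, $\{z_n\}$ is Fejér monotone with respect to $\Gamma$.*

*(ii) Almost surely, $\{z_n\}$ converges strongly to a point $\bar z$ with $d_\Gamma(\bar z)\le r$. Moreover,*

$$\mathbb P(\bar z\in\Gamma)\ge1-\delta.$$

*(iii) For each $n$, $\mathbb P(z_{n+1}=S_nz_n)\ge1-\delta$. For each $n\ge1$, with probability at least $1-2\delta$, at least $n/2$ of the indices $i<n$ satisfy $z_{i+1}=S_iz_i$.*

*(iv) For every $J\ge1$ and $\varepsilon=2r_J$,*

$$\mathbb E N_\varepsilon\le\frac{32J(J+1)R^2}{\delta\varepsilon^2}. \tag{3.5}$$

*Proof.* Assertion (i) follows from Lemma 3.3(ii) and convexity.

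(ii) Put $p=P_\Gamma z_0$ and $L_j=\#\{n:j_n=j\}$. Suppose that $m_n=j_n=j<\infty$. Then $z_n=a_n^j$, so $\|t_n-z_n\|>r_j$. By Lemma 3.3(ii) and the parallelogram law,

$$\|z_{n+1}-p\|^2=\tfrac12\|z_n-p\|^2+\tfrac12\|t_n-p\|^2-\tfrac14\|t_n-z_n\|^2\le\|z_n-p\|^2-\tfrac14r_j^2.$$

At all other steps the distance to $p$ does not increase. Summing over $n$ and taking expectations gives

$$\sum_{j\ge1}\sum_{n\ge0}r_j^2\,\mathbb P(m_n=j_n=j)\le4R^2.$$

Lemma 3.4 shows that $\mathbb P(m_n=j_n=j)\ge\frac12\pi_j\mathbb P(j_n=j)$. Therefore

$$\sum_{j\ge1}\pi_jr_j^2\,\mathbb EL_j\le8R^2. \tag{3.6}$$

Hence, almost surely, every $L_j$ is finite. On this event, for each $j$ we have $j_n>j$ for all large $n$. The pair $(a_n^j,\beta_n^j)$ is then eventually equal to some $(\bar a^j,\bar\beta^j)$, and

$$\|w_n-\bar a^j\|\le r_j,\qquad\|t_n-\bar a^j\|\le r_j$$

for all large $n$. Since $r_j\to0$, the sequences $\{w_n\}$ and $\{t_n\}$ converge strongly to a common limit $\bar w$. By (A2), $\bar w\in\Gamma$.

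If $\bar\beta^j=0$ for all $j$, then $m_n\to\infty$. Thus $\|z_n-w_n\|\le r_{m_n}\to0$ and $z_n\to\bar w$. Otherwise, let $j$ be the least index with $\bar\beta^j=1$. Then $z_n=\bar a^j$ for all large $n$, and $\|\bar a^j-\bar w\|\le r_j\le r$. By bounded convergence and Lemma 3.4,

$$\mathbb P(\bar\beta^j=1)=\lim_{n\to\infty}\mathbb P(\beta_n^j=1)=\pi_j\qquad(j\geq1).$$

So the second case has probability at most $\sum_j\pi_j=\delta$.

(iii) The first claim follows from Lemma 3.3(iii) and (3.4). Hence the expected number of indices $i<n$ with $z_{i+1}\ne S_iz_i$ is at most $\delta n$. Markov's inequality gives the second claim.

(iv) Suppose that $j_i>J$ for $n\le i<n'$. The first $J$ levels do not change between the times $n$ and $n'$. If one of them has mark $1$, then $z_n=z_{n'}$. If none has, both points lie within $r_J$ of $a_n^J$. In either case $\|z_{n'}-z_n\|\le2r_J=\varepsilon$.

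It follows that $N_\varepsilon\le L_1+\dots+L_J$. Since $\pi_jr_j^2$ decreases in $j$, (3.6) gives $\mathbb EN_\varepsilon\le8R^2/(\pi_Jr_J^2)$, which is (3.5). □

We now return to the SECFP. The following algorithm and corollary include the SEP, since projections are continuous and firmly quasi-nonexpansive.

**Algorithm 3.6.** Fix $\{\gamma_n\}\subset(0,2]$ with $\inf_n\gamma_n>0$. Run Algorithm 3.1 in $H=H_1\times H_2$ with the self-adaptive operators (1.3).

**Corollary 3.7.** *Let $U$ and $T$ be firmly quasi-nonexpansive and fixed-point closed, and let the solution set $\Gamma$ of (1.1) be nonempty. Then all conclusions of Theorem 3.5 hold for Algorithm 3.6.*

*Suppose also that $\sigma=\inf_n\gamma_n(2-\gamma_n)>0$. Then for each $n\ge1$, with probability at least $1-2\delta$,*

$$\min_{i<n}\rho(z_i)\le\frac{2\kappa R^2}{\sigma n}. \tag{3.7}$$

*If, in addition, $\rho\ge\mu d_\Gamma^2$ for some $\mu>0$ on the closed ball of radius $R$ about $P_\Gamma z_0$, then for each $n\geq1$, with probability at least $1-2\delta$,*

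$$\|z_n-\bar z\|\le2R\exp\Big(-\frac{\sigma\mu n}{4\kappa}\Big). \tag{3.8}$$

*Proof.* The first inequality in (2.1) gives (A1). If $w_n\to w$ and $S_nw_n\to w$, the second gives $\rho(w_n)\to0$. Fixed-point closedness and the continuity of $A$ and $B$ then show that $w\in\Gamma$. Thus (A2) holds.

Consider the event in the second claim of Theorem 3.5(iii). Sum the first inequality in (2.1), with $p=P_\Gamma z_0$, over the indices $i<n$ with $z_{i+1}=S_iz_i$, and use Fejér monotonicity at the other indices. This proves (3.7).

All iterates lie in the stated ball. Under the error bound, (2.1) with $p=P_\Gamma z_i$ gives $d_\Gamma(z_{i+1})^2\le e^{-\sigma\mu/\kappa}d_\Gamma(z_i)^2$ at the same indices. At the other indices $d_\Gamma$ does not increase. Finally, Fejér monotonicity with respect to $P_\Gamma z_n$ gives $\|z_n-\bar z\|\le2d_\Gamma(z_n)$, and (3.8) follows. □

## 4. THE OPTIMALITY THEOREM

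In this section, we show that the factor $1/(\delta\varepsilon^2)$ in (3.5) is unavoidable. Put

$$Y=\ell^2\times\mathbb R,\qquad H_1=H_2=H_3=Y\times\mathbb R,\qquad A=B=I,\qquad Q=Y\times\{0\}.$$

By a *problem* we mean the SEP (1.2) with these data and a closed convex set $C$ that meets $Q$. Its solution set is $\Gamma=\{(x,x):x\in C\cap Q\}$.

**Definition 4.1.** A *method* is given $z_0$ and a random seed whose law does not depend on $C$. At iteration $n$ it chooses a point $q_n$, receives the answer $P_Cq_n$, and outputs $z_{n+1}$. Queries and outputs are arbitrary measurable functions of $z_0$, the seed and the answers received so far.

The method is *$\delta$-reliable* if, for every problem and every $z_0$, its output is almost surely Fejér monotone with respect to $\Gamma$ and converges weakly to a point of $\Gamma$ with probability at least $1-\delta$.

There is no restriction on memory or on the use of $A$, $B$ and $Q$. Methods that use finitely many evaluations per step are included by repeating outputs. Algorithm 3.6 is $\delta$-reliable.

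Fix a $\delta$-reliable method, where $\delta\ge0$, and a starting point. Call $h:Y\to[0,\infty)$ *flat* if it is convex and, for some closed convex cone $D\subseteq\ell^2$ and some nonempty compact interval $\Delta\subseteq[0,\frac12]$,

$$h^{-1}(0)=D\times\Delta,\qquad h\le d_{D\times\Delta}^2.$$

We call $D$ the *cone* of $h$. A flat function is bounded on bounded sets, hence continuous. Let $z_n^h=(x_n^h,y_n^h)$ be the outputs for $C=\operatorname{epi}h$, all runs using the same seed. Let $\xi_n^h$ be the $\ell^2$-component of $(x_n^h+y_n^h)/\sqrt2$.

For $u\in\ell^2$, put $\hat u=((u,0,0),(u,0,0))/\sqrt2$. Then $\|\hat u\|=\|u\|$ and $\langle z_n^h,\hat u\rangle=\langle\xi_n^h,u\rangle$. If $u\in D$ and $p\in\Gamma$, then $p+t\hat u\in\Gamma$ for all $t\ge0$. Squaring the Fejér inequality for these points and letting $t\to\infty$, we obtain, almost surely,

$$\langle\xi_{n+1}^h,u\rangle\ge\langle\xi_n^h,u\rangle\qquad(n\ge0,\ u\in D). \tag{4.1}$$

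Put $\phi(v)=(1+\|v\|)^2$, so that $d_{D\times\Delta}^2\le\phi$ for all $D$ and $\Delta$ as above. For $c\in(0,1]$ and a flat $h$ whose interval has positive length, define the *box*

$$[h,c]=\{f\text{ flat}:h\le f\le\max(h,c\phi)\}.$$

The cone of the box is the cone of $h$. A box $[h',c']$ *refines* $[h,c]$ if $h'\in[h,c]$ and $c'\le c$. This relation is transitive and implies inclusion.

If each box $[h_k,c_k]$ refines the preceding one, then $\sup_kh_k$ is flat and belongs to all of them. Indeed, its zero set $Z$ is the intersection of the zero sets of the $h_k$. This set is nonempty by compactness of the intervals, and $h_k\le d_Z^2$ for all $k$. The cone of $\sup_kh_k$ is the intersection of the cones.

**Lemma 4.2.** *Let $\mathcal B$ be a box with cone $D$, and let $D'\subseteq D$ be a closed convex cone. There is $g\in\mathcal B$ with cone $D'$ and with the following property. For all $n\geq0$ and $\eta>0$, there are a refinement $\mathcal B'$ of $\mathcal B$ with cone $D'$ and an event of probability at least $1-\eta$ on which*

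$$z_i^f=z_i^g\qquad(i\le n,\ f\in\mathcal B').$$

*Proof.* Suppose that the first $k\ge0$ answers are the same for all members of a box $[h,c]$ on some event. Given $\eta>0$, we show that the next answer can be made common as well, by refining the box without changing its cone and discarding an event of probability at most $\eta$.

Write $h^{-1}(0)=K\times\Delta$. Let $q=(v,t)$, with $v=(\zeta,s)$, be the next query in the run for $h$. Since $\Delta$ contains arbitrarily many disjoint compact intervals of positive length, one such interval $\Delta'$ satisfies $\mathbb P(s\in\Delta')\le\eta/2$. Put

$$h'=\max\big(h,\ c\,d^2_{K\times\Delta'}\big),\qquad(\bar v,\bar t)=P_{\operatorname{epi}h'}q.$$

Then $h'\in[h,c]$, and its zero set is $K\times\Delta'$. By Lemma 2.5, $h'(\bar v)>0$ whenever $s\notin\Delta'$. Choose $c'\in(0,c]$ so small that

$$\mathbb P\big(0<h'(\bar v)<c'\phi(\bar v)\big)\le\eta/2.$$

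Outside the two exceptional events, every $f\in[h',c']$ satisfies $f(\bar v)=h'(\bar v)$. Hence $(\bar v,\bar t)\in\operatorname{epi}f\subseteq\operatorname{epi}h'$, and so $P_{\operatorname{epi}f}q=(\bar v,\bar t)$. This proves the claim.

Now write $\mathcal B=[h,c]$ with $h^{-1}(0)=D\times\Delta$, and refine it first to $[\max(h,c\,d^2_{D'\times\Delta}),c]$. Applying the claim for $k=0,\dots,N-1$ at the $N$th stage, we obtain successive refinements $\mathcal B_N$ with cone $D'$ such that the first $N$ answers are common to all members of $\mathcal B_N$ with probability at least $1-1/N$. These boxes have a common member $g$ with cone $D'$. Take $\mathcal B'=\mathcal B_N$ with $N\ge\max(n,1/\eta)$. □

Let $b_1,b_2,\dots$ be the standard basis of $\ell^2$. From now on, $z_0=\hat\xi_0$, where $\xi_0\in\ell^2$ has nonnegative coordinates. The next lemma forces the method to transfer one coordinate to a new direction, with an expected relative loss of order $\delta$.

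**Lemma 4.3.** *Let $\mathcal B$ be a box whose cone $D$ contains all but finitely many $b_i$. Let $e\in D$ be a basis vector, $n\ge0$ and $\eta\in(0,1)$. Then there are a basis vector $e'\in D\setminus\{e\}$ of arbitrarily large index, a time $n'>n$, a random variable $\lambda\in[0,1]$ with $\mathbb E\lambda\le2\delta+\eta$, and a refinement $\mathcal B'$ of $\mathcal B$ with the following properties.*

*The cone $D'$ of $\mathcal B'$ contains every basis vector in $D\setminus\{e\}$. On an event of probability at least $1-\eta$, every $f\in\mathcal B'$ satisfies*

$$\langle\xi_{n'}^f,e'\rangle\ge(1-\lambda)\langle\xi_n^f,e\rangle-\eta,\qquad\langle\xi_n^f,e'\rangle\le\eta, \tag{4.2}$$

$$\langle\xi_{n'}^f,b_i\rangle\ge\langle\xi_0,b_i\rangle\qquad\text{whenever }b_i\in D'. \tag{4.3}$$

*Proof.* Choose an integer $M\ge4/\eta$, and put $\eta'=\eta/(M+4)$, $\theta=\pi/(2M)$ and $n_0=n$.

Apply Lemma 4.2 without changing the cone. We obtain $g_0$ and a refinement $\mathcal B_0$, both with cone $D$, such that all runs for members of $\mathcal B_0$ agree with the run for $g_0$ up to time $n_0$ with probability at least $1-\eta'$. Since $\langle\xi_n^{g_0},b_i\rangle\to0$ as $i\to\infty$, any basis vector $e'$ of sufficiently large index belongs to $D\setminus\{e\}$ and satisfies

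$$\mathbb P\big(\langle\xi_n^{g_0},e'\rangle>\eta\big)\le\eta'. \tag{4.4}$$

For $0\le k\le M$, define

$$u_k=\cos(k\theta)e+\sin(k\theta)e',\qquad v_k=-\sin(k\theta)e+\cos(k\theta)e',$$

$$D_k=\{\xi\in D:\langle\xi,v_i\rangle\ge0\text{ for }1\le i\le k\}.$$

Since $\langle u_k,v_i\rangle=\sin((k-i)\theta)$, we have $u_k\in D_k$. The cone $D_M$ contains $e'=u_M$ and every other basis vector in $D\setminus\{e\}$.

For $k=1,\dots,M$, apply Lemma 4.2 to $\mathcal B_{k-1}$ and $D_k$, obtaining $g_k$. With probability at least $1-\delta$, the sequence $\{\xi_i^{g_k}\}_i$ converges weakly to a point of $D_k$. Hence there is $n_k>n_{k-1}$ such that the event

$$\Lambda_k=\{\langle\xi_{n_k}^{g_k},v_k\rangle<-\eta'\}$$

has probability at most $\delta+\eta'$. Lemma 4.2 then provides a refinement $\mathcal B_k$ of $\mathcal B_{k-1}$, with cone $D_k$, whose runs agree with the run for $g_k$ up to time $n_k$ with probability at least $1-\eta'$. Put $\mathcal B'=\mathcal B_M$ and $n'=n_M$.

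We work on the event where all $M+1$ agreements hold, the event in (4.4) does not occur, and (4.1) holds for $g_0,\dots,g_M$. Its probability is at least $1-(M+2)\eta'\ge1-\eta$. Fix $f\in\mathcal B'$. The second inequality in (4.2) is immediate, and (4.3) follows from (4.1) for $g_M$.

Write $\zeta_k=\xi^f_{n_k}$. Call $k$ *good* if $k=0$ or if $\Lambda_k$ does not occur. For good $k$ we have $\langle\zeta_k,v_k\rangle\ge-\eta'$. When $k=0$, this follows from (4.1) for $g_0$ and from $\langle\xi_0,e'\rangle\ge0$. If $k$ is good and $k<l\le M$, then (4.1) for $g_l$ gives

$$\langle\zeta_l,u_l\rangle\ge\langle\zeta_k,u_l\rangle\ge\cos((l-k)\theta)\langle\zeta_k,u_k\rangle-\eta', \tag{4.5}$$

because $u_l=\cos((l-k)\theta)u_k+\sin((l-k)\theta)v_k$.

List the good indices, together with $M$, as $0=k_0<\dots<k_s=M$. Put $\alpha_i=(k_i-k_{i-1})\theta$ and $\lambda=1-\prod_i\cos\alpha_i$. This random variable is defined for every outcome, lies in $[0,1]$, and does not depend on $f$. Iterating (4.5) gives the first inequality in (4.2), since $M\eta'\le\eta$. Finally, $\sum_i\alpha_i=\pi/2$, so

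$$\lambda\le\frac12\sum_i\alpha_i^2\le\frac\pi4\max_i\alpha_i\le\frac{\pi^2}{8M}\Big(1+\sum_{k=1}^M\mathbf 1_{\Lambda_k}\Big).$$

Thus $\mathbb E\lambda\le2(1/M+\delta+\eta')\le2\delta+\eta$. □

**Theorem 4.4.** *Consider any $\delta$-reliable method.*

*(i) If $0<\delta\le\frac1{16}$ and $0<\varepsilon\le\frac18$, there are a problem and a starting point with $d_\Gamma(z_0)\le1$ for which*

$$\mathbb EN_\varepsilon\ge\frac{2^{-12}}{\delta\varepsilon^2}.$$

*(ii) If $\delta=0$, there are a problem and a starting point for which, almost surely, $\{z_n\}$ does not converge strongly.*

*Proof.* In both parts we start at time $0$ with the box $[d^2_{\ell^2\times[0,1/2]},1]$. Each application of Lemma 4.3 uses the box and the time produced by the preceding one.

(i) Put

$$m=\Big\lfloor\frac1{32\varepsilon^2}\Big\rfloor\ge\frac1{64\varepsilon^2},\qquad K=\Big\lfloor\frac1{16\delta}\Big\rfloor\ge\frac1{32\delta},\qquad\xi_0=4\varepsilon(b_1+\dots+b_m).$$

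For every flat function, $\Gamma$ contains a point $((0,s,0),(0,s,0))$ with $0\le s\le\frac12$. Thus $d_\Gamma(z_0)^2\le16\varepsilon^2m+\frac12\le1$.

Choose $\eta\in(0,\delta]$ with $mK\eta\le\frac18$ and $(K+1)\eta<\varepsilon$. For $i=1,\dots,m$ in turn, apply Lemma 4.3 a total of $K$ times. Begin with $e=b_i$, and continue each time with the vector $e'$ just produced. Choose all new vectors with increasing indices greater than $m$, so that each $b_i$, $i\leq m$, stays in the cone until it is used. Let $f$ be a member of the last box.

With probability at least $\frac78$, (4.2) and (4.3) hold in all $mK$ applications. Fix $i$, and let $\lambda_1,\dots,\lambda_K$ be the random variables of the $i$th group. Their sum has expectation at most $3K\delta\le\frac3{16}$, so it exceeds $\frac12$ with probability at most $\frac38$. Hence, with probability at least $\frac12$, all the inequalities hold and $\sum_k\lambda_k\le\frac12$.

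On this event, the $b_i$-coordinate of $\xi^f$ is at least $4\varepsilon$ at the start of the group. This holds by the choice of $\xi_0$ for $i=1$ and by (4.3) for $i>1$. By (4.2), each application in the group then satisfies

$$\langle\xi^f_{n'},e'\rangle\ge4\varepsilon\Big(1-\sum_k\lambda_k\Big)-K\eta\ge2\varepsilon-K\eta.$$

Therefore

$$\|z^f_{n'}-z^f_n\|\ge\langle\xi^f_{n'}-\xi^f_n,e'\rangle\ge2\varepsilon-(K+1)\eta>\varepsilon.$$

The time intervals of different applications share at most an endpoint. Summing over the groups gives $\mathbb EN_\varepsilon\ge mK/2\ge2^{-12}/(\delta\varepsilon^2)$.

(ii) Take $\xi_0=\sum_i2^{-i}b_i$, $e_1=b_1$ and $n_1=0$. Given $e_k$ and $n_k$, put $\nu_k=\langle\xi_0,e_k\rangle$ and apply Lemma 4.3 with $e=e_k$ and $\eta=2^{-k}\nu_k$. This produces $n_{k+1}$, $\lambda_k$ and a vector $e_{k+1}$ of larger index, so $\{\nu_k\}$ decreases. Let $f$ belong to all the resulting boxes.

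Since $\sum_k\mathbb E\lambda_k<\infty$, we have $\sum_k\lambda_k<\infty$ almost surely. By the Borel–Cantelli lemma, almost surely (4.2) and (4.3) hold in all but finitely many applications. For such an outcome, choose $k\ge3$ so that they hold from application $k-1$ on and $\sum_{i\ge k}\lambda_i\le\frac12$.

By (4.3), $\langle\xi^f_{n_k},e_k\rangle\ge\nu_k$. By (4.2), for every $l\ge k$,

$$\langle\xi^f_{n_l},e_l\rangle\ge\frac{\nu_k}2-\nu_k\sum_{i\ge k}2^{-i}\ge\frac{\nu_k}4>0.$$

Since $e_l\rightharpoonup0$, neither $\{\xi_n^f\}$ nor $\{z_n^f\}$ converges strongly. □

**Corollary 4.5.** *Let $0<\delta\le\frac1{16}$ and $0<\varepsilon\le\frac18$. Then*

$$\frac{2^{-12}}{\delta\varepsilon^2}\le\inf\ \sup\ \mathbb EN_\varepsilon\le\frac{64}{\delta\varepsilon^2},$$

*where the infimum is over $\delta$-reliable methods and the supremum is over problems and starting points with $d_\Gamma(z_0)\le1$.*

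*Proof.* The lower bound is Theorem 4.4(i). For the upper bound, use Algorithm 3.6 with $r=\varepsilon/2$ and apply (3.5) with $J=1$. □

**Remark 4.6.** For Fejér monotone methods in the sense of Definition 4.1, there is a jump at $\delta=0$. If weak convergence to a solution is required with probability one on every problem, the worst-case probability of strong convergence is zero. If it is required only with probability $1-\delta$ for some $\delta\in(0,\frac12)$, strong convergence to a solution can be had with that same probability.

## 5. EXAMPLES

Theorem 3.5 uses only (A1) and (A2), so it applies beyond the SECFP.

**Example 5.1.** Let $S:H\to H$ be nonexpansive with $\Gamma=F(S)\ne\emptyset$, and put $S_n=S$. Both assumptions hold. Thus Algorithm 3.1 is Fejér monotone and converges strongly to a fixed point with probability at least $1-\delta$. This includes the alternating projection and Douglas–Rachford operators, in particular those in the counterexamples of [7, 8]. Since $S$ need not be averaged, it also includes compositions of reflections that have a fixed point.

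**Example 5.2.** Let $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is convex with an $L$-Lipschitz gradient and $\Phi_2$ is proper, convex and lower semicontinuous. Assume that $\Gamma=\operatorname{argmin}\Phi\ne\emptyset$. For $c>0$ with $cL\le1$, the operator $S=\operatorname{prox}_{c\Phi_2}\circ(I-c\nabla\Phi_1)$ is nonexpansive, and $F(S)=\Gamma$. It satisfies the standard inequality

$$\Phi(Sz)\le\Phi(u)+\frac{\|z-u\|^2-\|Sz-u\|^2}{2c}\qquad(z,u\in H); \tag{5.1}$$

see [20, Lemma 2.3], whose proof is unchanged in Hilbert spaces.

Taking $u=z$ shows that $\Phi$ is a Lyapunov function. Along Algorithm 3.1 with $S_n=S$, neither the objective value nor the distance to any minimizer ever increases. The iterates converge strongly to a minimizer with probability at least $1-\delta$. Summing (5.1) with $u=P_\Gamma z_0$ over the indices in Theorem 3.5(iii), we also obtain, for each $n\ge1$,

$$\mathbb P\Big(\Phi(z_n)-\min\Phi\le\frac{R^2}{cn}\Big)\ge1-2\delta.$$

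The case $\Phi_1=0$ is the proximal point algorithm, which without modification can fail to converge strongly [6].
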